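# Almost Individually Stable Outcomes in Anonymous and Diversity Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Every hedonic diversity game with two classes of agents has an individually stable (IS) outcome (Boehmer and Elkind 2020). This guarantee fails for anonymous games and for both of Boehmer and Elkind's models with more classes. We ask how many agents are affected by the failure. For anonymous games with $n$ agents and arbitrary preferences over sizes, we compute in polynomial time an outcome in which only $O(n^{1/4})$ agents have an IS-deviation. If agents are to be deleted instead, fewer than $2\sqrt n$ deletions make an IS outcome possible. Both bounds are tight up to constant factors. For diversity games in which agents have strict preferences over the share of their own class and no class has more than $c$ members, we find an outcome in which $O(n^{2/3}c^{1/3})$ agents have an IS-deviation. In contrast, if agents may care about the shares of all classes, then already with three classes a constant fraction of the agents may have an IS-deviation in every outcome.

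## 1 Introduction

The organizers of a large hackathon have to split thousands of participants into teams. Some participants care about the size of their team. Others care about how many of their teammates share their profession, and still others about the exact mix of programmers, designers and analysts. Anyone may switch teams, provided that nobody in the new team objects. The organizers learn that there may be no assignment under which everyone stays put. How worried should they be? Ten restless participants are a minor nuisance, whereas a thousand would disrupt the event.

Such settings can be modeled as *hedonic diversity games (HDGs)* (Bredereck, Elkind, and Igarashi 2019), and an assignment under which everyone stays put is called *individually stable (IS)*. Boehmer and Elkind (2020) prove that an IS outcome always exists if there are two classes of agents. They also define two models with $k$ classes. In a *$k$-tuple HDG* agents care about the proportions of all classes, and in a *$k$-HDG* only about the proportion of their own class. The latter model contains *anonymous games*, where only coalition size matters. In all three families, IS outcomes may fail to exist.

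However, a counterexample only shows that *one* agent has to be unstable. For unrestricted hedonic games, disjoint copies of a counterexample make a constant fraction of the agents unstable. This argument breaks down for anonymous games and for games with few classes, where agents from different copies cannot be told apart. Thus, it is not clear whether instability in these games is a rounding error or a property of the whole population.

**Our Contribution** We measure the distance from individual stability in two ways: by the number of agents who have a deviation in the best outcome, and by the number of agents who must be deleted for an IS outcome to exist. The worst-case values for $n$ agents are as follows.

| Games | Unstable agents | Deleted agents |
|---|---|---|
| Two classes (Boehmer and Elkind 2020) | $0$ | $0$ |
| Anonymous games | $\Theta(n^{1/4})$ | $\Theta(n^{1/2})$ |
| Strict $k$-HDGs, classes of size at most $c$ | $O(n^{2/3}c^{1/3})$ | not studied |
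| $3$-tuple HDGs | $\Theta(n)$ | $\Theta(n)$ |

First (Section 3), we determine both measures for anonymous games. The two exponents differ because an unstable agent keeps her right to veto newcomers, and a few well-placed vetoes can stabilize many other agents.

We then turn to diversity games (Section 4). For $k$-tuple HDGs, the third class takes us from no instability to a linear amount. For $k$-HDGs with strict preferences, this cannot happen if every class has $o(n)$ members. All our upper bounds come with polynomial-time algorithms, and all our lower bounds hold for strict preferences.

**Related Work** Bogomolnaia and Jackson (2002) show that single-peaked anonymous games have IS outcomes, and give a 63-agent anonymous game without one. Brandt, Bullinger, and Wilczynski (2023) reduce this to 15 agents. Deciding existence is NP-complete (Ballester 2004), and Ganian et al. (2023) map the parameterized complexity of this problem for diversity games with many classes. These works concern exact stability. We are not aware of an earlier sublinear upper bound or growing lower bound on either of our measures for anonymous games or for a fixed number of classes.

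Removing agents to restore stability has been studied for the roommates problem (Tan 1990), as has minimizing the number of blocking pairs (Abraham, Biró, and Manlove 2006). Setting aside a few leftover players is also the idea behind approximate cores of large games (Kovalenkov and Wooders 2003). That literature limits the diversity of the players and the gains from large groups; our bounds for anonymous games require neither restriction.

We borrow several ideas. Our algorithms let a coalition grow by unanimous admissions, as do those of Bogomolnaia and Jackson (2002) and of Boehmer and Elkind (2020). Our lower bounds use groups of agents who inevitably gather in one coalition, as in the example of Brandt et al. These coalitions act like the activities in group activity selection (Darmann et al. 2012). Konishi, Le Breton, and Weber (1997) show that a choice among alternatives that improve with popularity may have no pure equilibrium. Lemma 3.4 is a version of this phenomenon that tolerates a constant fraction of exceptions.

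## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $[a,b]$ for the integers from $a$ to $b$. In a *hedonic game*, each of $n$ agents has a weak order over the coalitions containing her, which we represent by a utility function. An *outcome* is a partition of the agents. A coalition $C$ *admits* an agent $i\notin C$ if all its members weakly prefer $C\cup\{i\}$ to $C$. Agent $i$ has an *IS-deviation* if she strictly prefers $C\cup\{i\}$ to her current coalition, where $C$ is empty or is a coalition of the outcome that admits her. In this case we call her *unstable*. An outcome is *IS* if no agent is unstable.

Given a game $G$, let $\mathrm{inst}(G)$ be the minimum number of unstable agents over all outcomes. Let $\mathrm{del}(G)$ be the minimum number of agents whose deletion leaves a game with an IS outcome.

In a diversity game, the agents are partitioned into classes $R_1,\dots,R_k$. In a *$k$-tuple HDG*, the utility for $C$ depends only on the tuple $(|C\cap R_j|/|C|)_{j\in[k]}$. In a *$k$-HDG*, an agent in $R_j$ ranks coalitions by a weak order over the fractions $\ell/r$ with $r\in[n]$ and $\ell\in[\min\{|R_j|,r\}]$, applied to $|C\cap R_j|/|C|$. In an *anonymous game*, agent $i$ has utility $u_i(t)$ for coalitions of size $t\in[n]$; these are the $n$-HDGs with singleton classes. Preferences are *strict* if there are no ties between distinct tuples, fractions or sizes, respectively.

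We use the following terms for anonymous games.

- Agent $i$ *objects at* $t$ if $t=n$ or $u_i(t)>u_i(t+1)$. Let $p_i$ be the least size at which she objects, so $u_i$ is non-decreasing on $[1,p_i]$.
- A coalition is *closed* if one of its members objects at its size. A closed coalition admits nobody, and every other coalition admits everybody.
- Let $b_i=\max\{u_i(1),u_i(2)\}$. Agent $i$ is *content at* $t$ if $u_i(t)\ge b_i$. An agent who is content at the size of her coalition does not gain by being alone or by joining a singleton. She is content at $t$ whenever $2\le t\le p_i$ or $t=p_i=1$.

## 3 Anonymous Games

We start with a lemma on forming closed coalitions. Suppose that each agent in a set $X$ has a positive integer *label*. A *block* is a subset of $X$ whose size equals the smallest label in it. If every agent objects at her label, then blocks are closed.

**Lemma 3.1.** *Let $\Delta$ be a positive integer.*

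*(a) If all labels are at most $\Delta$, then all but fewer than $\Delta$ agents of $X$ can be partitioned into blocks.*

*(b) If all labels exceed $\Delta$ and $1\le |X|\le\Delta^2$, then $X$ can be partitioned into blocks, a set $Y$, and fewer than $\Delta$ other agents, with the following property. Some $z\in Y$ has a label $t_z>|Y|$, and all block sizes and all labels in $Y$ are at least $t_z$.*

*Proof.* (a) While at least $\Delta$ agents remain, take one with the smallest label $t$ together with $t-1$ others.

(b) Let $Z$ consist of the $\min\{\Delta,|X|\}$ agents with the smallest labels. In non-increasing order of labels, let each $z\in Z$ form a block with $t_z-1\ge\Delta$ unused agents from $X\setminus Z$. Since $|X\setminus Z|<\Delta|Z|$, this fails for some $z$. Stop there, and let $Y$ consist of $z$ and the unused agents of $X\setminus Z$. ∎

**Theorem 3.2.** *Every anonymous game $G$ with $n$ agents satisfies $\mathrm{del}(G)<2\sqrt n$. The agents to be deleted and an IS outcome of the remaining game can be found in polynomial time.*

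*Proof.* Let $\Delta=\lceil\sqrt n\rceil$, use the labels $p_i$, and call $i$ *small* if $p_i\le\Delta$. If there are agents who are not small, apply Lemma 3.1(b) to them, delete the fewer than $\Delta$ other agents, and set $B=Y$. While $B$ is not closed and some small agent $i\notin B$ has $u_i(|B|+1)>u_i(1)$, add her to $B$. As $z\in B$, we always have $|B|\le p_z$. Finally, apply Lemma 3.1(a) to the remaining small agents and delete the leftovers. In total, at most $2(\Delta-1)<2\sqrt n$ agents are deleted.

Nobody prefers being alone. Indeed, members of blocks and of $Y$ are in coalitions no larger than their labels, and agents added to $B$ did not object to later additions. Blocks are closed, so it remains to consider deviations to $B$ when $B$ is not closed. Then $|B|+1\le p_z$, so members of the blocks from part (b) do not gain. Small agents outside $B$ do not gain, by the stopping rule. ∎

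We can do much better if unstable agents stay in the game.

**Theorem 3.3.** *Given an anonymous game with $n$ agents, we can compute in polynomial time an outcome with at most $6n^{1/4}+O(\log n)$ unstable agents.*

*Proof.* We *write off* a few agents, making no claim about their stability, and use some of them to close coalitions. Apart from singletons, at most two coalitions $A$ and $B$ will not be closed. We grow $B$ in an order which ensures that its members do not want to move to $A$.

Assume $n\ge3$ and let $D=\lceil n^{1/4}\rceil$. Let $d_i$ be the least size greater than $D$ at which $i$ objects, so that $u_i$ is non-decreasing on $[D+1,d_i]$. In Steps 1–4, blocks refer to the labels $d_i$.

**Step 1: Doorkeepers.** For $h\ge0$, let $J_h=[2^hD+1,2^{h+1}D]$ and $k_h=\lceil 2D/2^h\rceil+3$. Only intervals with $h<3\log_2D$ can contain labels. The sum of $k_h$ over these intervals is at most $\kappa=4D+12\log_2D+4$. If every $J_h$ contains the labels of fewer than $k_h$ agents, then $n\le\kappa$ and any outcome will do.

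Otherwise, take the least $h$ such that $J_h$ contains the labels of at least $k_h$ agents. The $k_h$ of them with the smallest labels are the *doorkeepers*; let $s>D$ be their smallest label. Let $Z$ consist of the doorkeepers and all agents with labels in earlier intervals. We write off $Z$, noting that $|Z|\le\kappa$. No agent outside $Z$ has a smaller label than any doorkeeper. In particular,

$$u_i\text{ is non-decreasing on }[D+1,s]\quad\text{for all } i\notin Z.\tag{1}$$

A doorkeeper $z$ forms a block with any $d_z-1$ agents outside $Z$; call this number her *capacity*. All capacities lie in $[s-1,2(s-1)]$. Set aside a doorkeeper of capacity $s-1$. The partial sums of the other capacities start at $0$, grow in steps of at most $2(s-1)$, and reach at least $(k_h-1)(s-1)\ge 2D^2+s$. By optionally adding the doorkeeper we set aside, we obtain:

$$\text{for each } r\in[0,2D^2+s],\text{ some set of doorkeepers has total capacity in }[r,r+s-1].\tag{2}$$

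**Step 2: Large labels.** Let $E$ be the set of agents outside $Z$ who are content at $s$, and let $H=\{i\in E: d_i>D^2\}$. If $H\neq\varnothing$, apply Lemma 3.1(b) to $H$ with $\Delta=D^2$. This gives $Y$, $z$ and a family of blocks, which we call *high*. If $H=\varnothing$ or $|Y|<s$, we set $B=\varnothing$.

Otherwise, let $y^*$ be the least size $t\ge|Y|$ at which an agent outside $Z$ objects. Then $y^*\le d_z$, and

$$u_i\text{ is non-decreasing on }[|Y|,y^*]\quad\text{for all } i\notin Z.\tag{3}$$

If $y^*=d_z$, let $z^*=z$. If $y^*<d_z$, let $z^*$ be any agent outside $Z$ who objects at $y^*$. She is neither in $Y$ nor in a high block, since those agents have labels at least $d_z$. We write off $z^*$ and set $B=(Y\setminus\{z\})\cup\{z^*\}$, so that $|B|=|Y|$.

Let $L$ be the set of agents who are now outside $Z$, $B$ and the high blocks. In all cases, $|L\cap H|\le D^2+s$.

**Step 3: Checkpoints.** If $B\ne\varnothing$, let $\tau_i$ be the least $t\in[|Y|,y^*]$ with $u_i(t)\ge u_i(s)$, or $\infty$ if there is none. List $L\cap E$ as $x_1,\dots,x_m$ in non-increasing order of $\tau_i$; if $B=\varnothing$, use any order. Call $j\in[0,m]$ a *checkpoint* if $x_1,\dots,x_j$ together with some doorkeepers can be partitioned into blocks.

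We claim that for every $a\in[0,m]$ we can find a checkpoint in $[a-s+1,a]$. If $a<s$, take $0$. Otherwise, consider $x_1,\dots,x_{a-s+1}$ and apply Lemma 3.1(a) to those with labels at most $D^2$. Counting the members of $H$ as well, $r\le 2D^2+s$ of these agents remain outside blocks. By (2), some set of doorkeepers has total capacity $r+\delta$ with $\delta\in[0,s-1]$. These doorkeepers absorb the $r$ agents and the next $\delta$ agents of the list, which proves the claim.

**Step 4: Growing $B$.** We maintain a checkpoint $j$, initially in $[m-s+1,m]$. The *prefix* $\{x_1,\dots,x_j\}$ will always be disjoint from $B$, and the set $W=\{x_{j+1},\dots,x_m\}\setminus B$ will always have fewer than $s$ members.

Call $X\subseteq W$ *viable* if $|X|>D$ and all its members are content at $|X|$. By (1), a union of viable sets is viable. Let $A$ denote the union of all viable subsets of the current $W$; it may be empty. For $i\in L\setminus B$, define

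$$f_i=\begin{cases}u_i(s)&\text{if $i$ is in the prefix,}\\ u_i(|A|)&\text{if } i\in A,\\ b_i&\text{otherwise.}\end{cases}$$

Then $f_i\ge b_i$, and $f_i\le u_i(s)$ if $i\in E$. Say that $i$ is *willing* if $u_i(|B|+1)\ge f_i$. As long as $B\neq\varnothing$, $|B|<y^*$ and some agent is willing, we proceed as follows.

- If an agent outside the prefix is willing, move her to $B$.
- Otherwise, some agent in the prefix is willing. By the order of the list and (3), each $i\in\{x_j,\dots,x_m\}$ satisfies $u_i(|B|+1)\ge u_i(s)$. Thus every member of $W$ would be willing, so $W=\varnothing$. Move $x_j$ to $B$ and replace $j$ by a checkpoint in $[j-s,j-1]$. We call this a *reset*.

Both operations preserve our invariants and move a willing agent to $B$.

**Step 5: The outcome.** We form the high blocks, the blocks for the final checkpoint, and the coalitions $A$ and $B$ if they are non-empty. Consider the agents of $L$ who are still unassigned. Those with $p_i>D$ have $p_i=d_i\ge s$, so they are content at all sizes in $[2,s]$ and belong to $W\setminus A$. There are at most $D$ of them, since otherwise they would form a viable set. To those with $p_i\le D$ we apply Lemma 3.1(a) with the labels $p_i$. All agents left over become singletons and are written off. Altogether, at most $\kappa+2D=6n^{1/4}+O(\log n)$ agents are written off, and all steps take polynomial time.

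**Correctness:** Let $i$ be an agent who is not written off. If she is in a high block, in the prefix, or in $B\cap Y$ for the initial $B$, then her coalition has size in $[s,d_i]$, so her utility is at least $u_i(s)\ge b_i$. If $i\in L\setminus B$, her utility is at least $f_i$. If she was moved to $B$, then by (3) her utility is at least the value of $f_i$ at that time. Hence she is content. As blocks are closed, we only need to consider deviations to $B$ and to $A$.

*Deviations to $B$.* If $|B|=y^*$, then $z^*$ closes $B$. Otherwise, no agent in $L\setminus B$ is willing, so none of them gains. A member $i$ of a high block of size $t$ does not gain either, as $D<|B|+1\le y^*\le t\le d_i$.

*Deviations to $A$.* Suppose that $A\ne\varnothing$. By (1), $u_i(|A|+1)\le u_i(s)$. This settles the case $i\notin E$, where $u_i(s)<b_i$. It also settles the case where $i$'s utility is at least $u_i(s)$, which includes the agents of $E$ moved to $B$ at or before the last reset. If $i\in W\setminus A$, then she is not content at $|A|+1$, as otherwise $A\cup\{i\}$ would be viable.

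The only remaining case is that $i$ was moved from $W$ to $B$ and no reset occurred afterwards. Let $A'$ be the value of $A$ just before her move. Since then $W$ has only shrunk, so $A\subseteq A'\setminus\{i\}$. If $i\in A'$, then $u_i(|A|+1)\le u_i(|A'|)\le u_i(|B|)$. If $i\notin A'$, then $u_i(|A|+1)\le u_i(|A'|+1)<b_i$. In neither case does she gain. ∎

**Lower Bounds** Given a set of deleted agents and an outcome of the remaining game, call an agent *regular* if she is neither deleted nor unstable, and *irregular* otherwise. If there are always at least $e$ irregular agents, then both $\mathrm{inst}(G)$ and $\mathrm{del}(G)$ are at least $e$.

All our constructions use the same component. For each $j\in[3]$, they specify a number $m_j$ and designate certain coalitions as *$j$-clubs*; no coalition is a club for two values of $j$. The *load* of a $j$-club $C$ is $|C|-m_j$. For a positive integer $e$, we introduce $120e$ *drifters* of four types.

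| Type | Number | Home | Target | Threshold |
|---|---|---|---|---|
| $\alpha$ | $32e$ | 3 | 1 | $36e$ |
| $\beta$ | $40e$ | 1 | 2 | $44e$ |
| $\gamma$ | $24e$ | 2 | 3 | $28e$ |
| $\delta$ | $24e$ | 2 | 3 | $52e$ |

A drifter has utility $2$ for target clubs whose load is at least her threshold, utility $1$ for home clubs, and utility at most $0$ for other coalitions. Ties may be broken.

**Lemma 3.4.** *Suppose that, for each $j\in[3]$, the outcome contains exactly one $j$-club $K_j$, and that:*

*(i) $K_j$ admits every drifter whose home or target is $j$, and remains a $j$-club when she joins;*

*(ii) the load $\ell_j$ of $K_j$ differs by at most $3e$ from the number of regular drifters in $K_j$.*

*Then at least $e$ agents are irregular.*

*Proof.* Suppose not. By (i), a regular drifter is in her target club if its load is at least her threshold, and in her home club otherwise. Thus all regular drifters of a type are in the same club. By (ii), $\ell_j$ differs by less than $4e$ from the total number of drifters of the types located in $K_j$.

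Suppose that $\ell_1\ge36e$. Then $\alpha$ is in $K_1$, so $\ell_3<52e$. Hence $\delta$ is in $K_2$, so $\ell_3<28e$. Hence $\gamma$ is in $K_2$ as well, so $\ell_2>44e$. But then $\beta$ is in $K_2$ and $\ell_1<36e$, a contradiction.

Suppose that $\ell_1<36e$. Then $\alpha$ is in $K_3$, so $\ell_3>28e$. Hence $\gamma$ is in $K_3$, so $\ell_3>52e$. Hence $\delta$ is in $K_3$ as well, so $\ell_2<44e$. But then $\beta$ is in $K_1$ and $\ell_1>36e$, a contradiction. ∎

**Theorem 3.5.** *For all sufficiently large $n$, there is an $n$-agent anonymous game $G$ with strict preferences and $\mathrm{inst}(G)=\Omega(n^{1/4})$.*

*Proof.* **Construction:** Let $m_1=130e$, $m_2=4q_1^2$ and $m_3\ge4q_2^2$, where $q_j=m_j+121e$ for $j=1,2$. The agents are the drifters and three groups $P_1,P_2,P_3$ with $|P_j|=m_j$. Set $q_0=0$ and $q_3=n$. A $j$-club is a coalition with size in $[m_j-e,q_j]$.

Everyone has utility $0$ for being alone. Agents in $P_j$ have utility $1$ for sizes in $[2,q_j]$, and drifters value clubs as specified above. All other utilities are $-1$. Ties are broken in favor of the larger size. Thus, agents in $P_j$ object only at $q_j$ and $n$, and drifters object only at sizes in $\{1,q_1,q_2,n\}$.

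Since $m_3$ can be increased freely, for every large $n$ we can take $e=\Omega(n^{1/4})$.

**Correctness:** Suppose that fewer than $e$ agents are irregular. We show for $j=3,2,1$, in this order, that all regular agents of $P_j$ lie in one coalition $K_j$, which is not closed and satisfies $m_j-e<|K_j|<q_j$.

A coalition with size in $[q_{j-1}+1,q_j]$ contains no regular agent of a group with a smaller index, as she would prefer to be alone. By induction, it contains none from a group with a larger index. Its size is therefore less than $m_j+121e\le q_j$.

Consequently, a regular agent of $P_j$ is in a coalition of size less than $q_j$. If this coalition is closed, then for some $j'<j$ it has size $q_{j'}$ and contains a drifter or a member of $P_{j'}$. For $j>1$, there are at most $2q_{j-1}$ such agents, so these closed coalitions cover at most $2q_{j-1}^2$ agents. Hence, for every $j$, more than $m_j-e-2q_{j-1}^2>q_{j-1}$ regular agents of $P_j$ are in coalitions that are not closed.

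Let $K_j$ be a largest of these coalitions. An agent of $P_j$ in another coalition of size at most $|K_j|$ has an IS-deviation to $K_j$. So all the agents just counted are in $K_j$, which gives $|K_j|>q_{j-1}$. It follows that the remaining regular agents of $P_j$ are in $K_j$ too, as claimed.

Each $K_j$ is a $j$-club. All other coalitions consist of drifters and irregular agents, so they have fewer than $121e$ members and are not clubs. Conditions (i) and (ii) of Lemma 3.4 hold, and we obtain a contradiction. ∎

In this construction, $P_2$ is large so that it cannot be packed into closed coalitions of size $q_1$. If all remaining agents must be stable, there is a cheaper way to prevent this: we make sure that any such packing lures away the agents who close it.

**Theorem 3.6.** *For all sufficiently large $n$, there is an $n$-agent anonymous game $G$ with strict preferences and $\mathrm{del}(G)=\Omega(\sqrt n)$.*

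*Proof.* **Construction:** We modify the previous game. Let $m_2=1400e$, and keep $m_1=130e$, $q_j=m_j+121e$ for $j=1,2$, and $m_3\ge4q_2^2$. We can now take $e=\Omega(\sqrt n)$. The group $P_2$ has only $1000e$ members, and there are $400e$ *sentries*. A sentry has utility $2$ for sizes in $[999e,q_2]$, utility $1$ for sizes at least $m_3-e$, utility $0$ for being alone, and $-1$ otherwise.

Call a size *crowded* if it is at least $m_3+399e$. Drifters and members of $P_1$ now have utility $3$ for crowded sizes. Ties are broken as before. Sentries object only at $1$, $q_2$ and $n$, and no other agent has gained an objection. In particular, only drifters and members of $P_1$ object at $q_1$.

**Correctness:** Suppose that there is an IS outcome after deleting fewer than $e$ agents. In what follows, we refer only to the remaining agents. The outcome has no coalition of size $n$, as members of $P_2$ would leave it. There are at most $2q_2$ agents outside $P_3$. So, as before, all of $P_3$ lies in one coalition $K_3$ that is not closed, and all other coalitions have fewer than $m_3-e$ members. A coalition with size in $[q_1+1,q_2]$ consists of members of $P_2$, sentries and drifters. It therefore has fewer than $q_2$ members and is not closed.

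Assume that no coalition has size in $[999e,q_2]$. Then all sentries are in $K_3$, which makes its size crowded. Hence all drifters and all members of $P_1$ are in $K_3$. The members of $P_2$ are thus on their own, in coalitions that are not closed, so they form a single coalition. Its size lies in $[999e,q_2]$, contrary to our assumption.

Let $K_2$ be a largest coalition with size in $[999e,q_2]$. Every sentry and every member of $P_2$ outside $K_2$ would gain by joining it, so $K_2$ contains them all. It follows that $|K_3|\le m_3+250e$. Thus no crowded size occurs, even after a single move. The members of $P_1$ are then in coalitions of size at most $250e<q_1$. These are not closed, so $P_1$ lies in a single coalition $K_1$.

All other coalitions consist of drifters and are too small to be clubs. Lemma 3.4 applies to $K_1,K_2,K_3$ and yields a contradiction. ∎

## 4 Diversity Games With $k$ Classes

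The three-agent $3$-tuple HDG of Boehmer and Elkind (2020) has no IS outcome, but simply cloning its agents does not amplify the instability. The obstacle is that preferences over proportions do not distinguish a coalition from a scaled copy of it. We get around this with coalitions that contain a single agent of one class and more than half of another class. Such coalitions can be scaled neither down nor up.

**Theorem 4.1.** *For every $e\ge1$, there is a $3$-tuple HDG $G$ with $303e+3$ agents and strict preferences such that $\mathrm{inst}(G)\ge e$ and $\mathrm{del}(G)\ge e$.*

*Proof.* Class indices are taken modulo $3$, and $n_j$ denotes the number of members of $R_j$ in a coalition.

**Construction:** For each $j\in[3]$, we introduce $60e$ *$j$-fillers* in $R_{j+1}$ and $e+1$ *$j$-keys* in $R_j$. Each drifter belongs to the class whose index is neither her home nor her target. Every class has at most $110e$ members. A coalition is

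- a *$j$-pool* if $n_j=0$ and $n_{j+2}\ge1$;
- a *$j$-club* if $n_j=1$, $n_{j+1}\ge59e$ and $n_{j+2}\ge1$.

We set $m_j=60e$, and refer to $j$-pools and $j$-clubs as *$j$-coalitions*. No coalition is a $j$-coalition for two values of $j$. An agent of $R_{j+2}$ who is alone forms a $j$-pool.

By default, an agent of $R_{j+2}$ has utility $0$ for $j$-coalitions and $-1$ for all other coalitions. There are three exceptions:

- a $j$-filler has utility $1$ for $j$-coalitions;
- a $j$-key has utility $1$ for $j$-clubs;
- drifters have utilities $1$ and $2$ for home and target clubs, as in Section 3.

Ties are broken in favor of a larger value of $\varphi$. Here $\varphi(C)=n_{j+1}/|C|<1$ if $C$ is a $j$-pool, $\varphi(C)=|C|$ if $C$ is a club, and $\varphi(C)=-1$ otherwise. Remaining ties between distinct tuples are broken arbitrarily.

These preferences depend only on proportions. This is clear for pools. A coalition with the same proportions as a $j$-club has class counts that are an integer multiple of the club's, because the club has $n_j=1$. The multiple is $1$, since $2\cdot59e>110e$. The same inequality shows that an outcome contains at most one $j$-club.

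In each of the following moves, the result is a $j$-coalition, $\varphi$ increases, and no member's utility decreases, so the newcomer is admitted:

1. an agent of $R_{j+1}$ joins a $j$-coalition;
2. an agent of $R_{j+2}$ joins a $j$-club;
3. an agent of $R_j$ joins a $j$-pool with $n_{j+1}\ge59e$.

**Correctness:** Suppose that fewer than $e$ agents are irregular, and fix $j$. Regular agents have non-negative utility. At least two $(j+2)$-keys are regular, and at most one of them is in a $(j+2)$-club. The other one must be in a $j$-coalition, so the outcome contains $j$-coalitions.

Let $K_j$ be one that maximizes $\varphi$. Every regular $j$-filler is in $K_j$, since otherwise she would gain by move 1. Hence $K_j$ has more than $59e$ members of $R_{j+1}$. If $K_j$ were a pool, then there would be no $j$-club, and a regular $j$-key would gain by move 3. So $K_j$ is the unique $j$-club.

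Moves 1 and 2 give condition (i) of Lemma 3.4. Besides regular $j$-fillers and regular drifters, $K_j$ can contain only irregular agents, $(j+2)$-keys and one $j$-key. These number at most $2e+1\le3e$, which gives condition (ii). The lemma yields a contradiction. ∎

For $e\ge303$, the proof is unaffected by adding up to $302$ further keys. Thus, the linear lower bound holds for all sufficiently large $n$.

For $k$-HDGs with small classes, we can instead form coalitions in which most agents have no classmates. To these agents the game looks anonymous, except that a classmate may ask to join.

**Theorem 4.2.** *Given a $k$-HDG with $n$ agents, strict preferences and classes of size at most $c$, we can compute in polynomial time an outcome with $O(n^{2/3}c^{1/3})$ unstable agents. The hidden constant does not depend on $k$.*

*Proof.* Let $g=\lceil(n/c)^{1/3}\rceil$ and $D=g^2$. We may assume that $g\ge10$, as otherwise the bound is trivial. Then $D<n$ and $cD<2n/g$, and it suffices to write off $O(n/g)$ agents. Let $u_i(t)$ be $i$'s utility for the fraction $1/t$. Define objections, contentment, $p_i$ and $d_i$ from $u_i$ as before, using the present value of $D$.

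**Step 1: Reserves.** Let $Q$ consist of the $\lceil n/g\rceil$ agents with the smallest values $d_i$, and let $s$ be the largest of these values. For $i\notin Q$, the function $u_i$ is strictly increasing on $[D+1,s]$.

Order the classes by non-increasing proportion of members in $Q$. Let $Z$ be the union of the shortest initial segment with at least $3n/g$ agents; then $|Z\cap Q|\ge3n/g^2$. Let $Z'$ be the union of the shortest following segment with at least $4n/g$ agents. Both exist, and $|Z\cup Z'|\le7n/g+2c$.

For $i\notin Q$, let $a_i$ be the least size in $[D+1,s]$ at which $i$ is content, if there is one. Choose an odd residue $r$ modulo $2g$ such that at most $n/g$ agents have $a_i\equiv r+1$. We write off these agents and $Q\cup Z\cup Z'$, and call all other agents *ordinary*. A size $t$ is *admissible* if $t>2D$ and $t\equiv r\pmod{2g}$.

**Step 2: Large coalitions.** Let $\nu(t)$ be the number of classes containing a currently unassigned ordinary agent who is content at $t$. This function is non-decreasing on $[D+1,s]$, and its values can only fall over time.

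We process the agents $z\in Z\cap Q$ in non-increasing order of $d_z$. The *candidates* for $z$ are $d_z$ and all admissible sizes below $d_z$. Choose the largest candidate $t$ with $\nu(t)\ge t-2g$; if there is none, stop. Form a coalition of size $t$ from:

- the agent $z$;
- $\min\{\nu(t),t-1\}$ unassigned ordinary agents from distinct classes who are content at $t$;
- fewer than $2g$ unassigned agents of $Z'$.

Each round assigns at least $D-2g\ge g^2/2$ ordinary agents, so at most $2n/g^2$ coalitions are formed. Hence $Z'$ does not run out, and we stop before $Z\cap Q$ is exhausted.

If $t=d_z$, then $z$ has no classmate in her coalition and vetoes every ordinary agent. Otherwise, call the coalition *open*. In this case the next larger candidate $t'\le t+2g$ was rejected, so $\nu(t)\le\nu(t')<t$. Thus an open coalition contains a member of *every* class counted by $\nu(t)$.

**Step 3: Small coalitions.** When we stop, the smallest candidate $t\le2D+2g$ has $\nu(t)<t$. Ordinary agents with $p_i>D$ are content at $t$, so fewer than $c(2D+2g)$ of them are unassigned. We write them off. Unassigned ordinary agents with $p_i=1$ stay alone and are content.

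We process the other unassigned ordinary agents for $p=2,\dots,D$ in turn. While possible, we form a coalition of $p$ agents from distinct classes, at least two of whom have $p_i=p$. We then write off the unassigned agents with $p_i=p$. At that point, either these agents lie in one class, or all agents still to be processed lie in fewer than $D$ classes. So at most $2cD$ agents are written off in this way. The coalitions formed admit nobody, since a newcomer is a classmate of at most one of the two objectors. All unassigned agents become singletons.

**Correctness:** Every agent $i$ who is not written off is content and has no classmate in her coalition. She can therefore deviate only to an open coalition $C$, say of size $t<s$.

If $C$ contains a classmate of $i$, then this classmate is ordinary, and her fraction would change from $1/t$ to $2/(t+1)$. As $t$ is odd and $D<(t+1)/2<t$, she vetoes the move. Otherwise, $i$ would obtain $u_i(t+1)$, and there are two cases.

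If $i$ was unassigned when $C$ was formed, then she is not content at $t$. Since $a_i\ne t+1$, she is not content at $t+1$ either, so she does not gain.

If $i$ is in an earlier coalition $C'$, then $|C'|\ge t$, because $t$ was also a feasible candidate when $C'$ was formed. So she can gain only if $|C'|=t$, in which case $C'$ is open too. The sets of classes of ordinary agents in successive open coalitions of size $t$ form a decreasing chain, and their sizes lie in $[t-2g,t-1]$. Hence fewer than $2g$ ordinary members of $C'$ belong to a class that is missing from a later open coalition of size $t$. Over all coalitions, this accounts for at most $4n/g$ further unstable agents.

The total is $O(n/g+cD)=O(n^{2/3}c^{1/3})$, and all steps take polynomial time. ∎

## 5 Conclusions

Anonymous games and $3$-tuple HDGs may both lack IS outcomes, but to very different degrees. In an anonymous game, all but $O(n^{1/4})$ agents can be made stable, and this is best possible. In a $3$-tuple HDG, instability can involve a constant fraction of the population. For anonymous games, we have also seen that in the worst case it is quadratically cheaper to tolerate unstable agents than to exclude agents.

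Our picture for $k$-HDGs is incomplete. Theorem 4.2 requires strict preferences, and gives a sublinear bound only when all classes have $o(n)$ members. We do not know the right dependence on $c$. The most intriguing open case is a fixed number $k\ge3$ of classes: can all but $o(n)$ agents be made stable when each of them cares only about the share of her own class?
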